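# Tight Inapproximability of Minimum Rule Sets with Three Attributes

Claude

*Autonomous unpublished manuscript*

ABSTRACT

This paper determines, up to lower-order factors, how well the smallest rule set consistent with $N$ examples can be approximated when the examples have only three nominal attributes. The learner may use any rules, and conflicts are resolved by weighted voting or by rule order. A polynomial time algorithm comes within a factor $O(\sqrt{N\log N\log\log N})$ of the optimum, and for every $\varepsilon>0$ it is NP-hard to come within $N^{1/2-\varepsilon}$. With two attributes the problem is shown to be equivalent to minimum feedback arc set, so polynomial hardness begins at exactly three. The results are then extended to larger fixed numbers of attributes.

Key Words: Rule Induction, Weighted Voting, Decision Lists, Hardness of Approximation.

## 1 Introduction

This paper concerns the cost of finding a small rule set when the number of attributes is fixed. The minimum rule set problem (MIN RS) asks for the fewest rules from a given pool whose weighted vote classifies a training set correctly. It was proved NP-complete in (Andersen '95) by a transformation from set cover. Together with (Dinur '14), that transformation excludes a ratio of $(1-\varepsilon)\ln N$ on $N$ examples unless P = NP.

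Stronger bounds are known for several close relatives. Finding a sparsest separating hyperplane (Van Horn '94) on $n$ features is hard to approximate within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms (Amaldi '98). Small voting classifiers are treated in (Nock '02; Goldberg '12). Polynomial factors are known for unrestricted decision lists (Hancock '96) and for DNF (Alekhnovich '08). All of these transformations let the number of attributes grow. In fixed dimension, the closest work proves NP-hardness and gives approximation algorithms for lists of rectangles on two ordered attributes (Applegate '07). We know of no earlier polynomial hardness factor for a fixed number of nominal attributes.

The main result, Theorem 1, is that with **three attributes** it is NP-hard to distinguish the following two cases.

a) Some ordered list of $N^{1/2+\varepsilon}$ rules, each testing at most one attribute, classifies the training set.

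b) Every weighted vote which classifies it, using any rules and any strengths, has at least $N^{1-\varepsilon}$ rules.

This strengthens the theorem of (Andersen '95) in three ways. The factor is polynomial, the number of attributes is fixed, and the learner is not confined to a pool. The theorem also gives an algorithm showing that the exponent $1/2$ is exact when all rules are available. Hardness uses only the NP-completeness of exact cover.

Section 2 fixes terminology. Section 3 gives the algorithm, the hardness proof, and extensions to other numbers of attributes. Section 4 concludes.

## 2 Terms and Definitions

Examples and rules are defined first, followed by the two ways of combining rules.

**Definition 2.1** A *training set* $T$ consists of $N$ distinct vectors of $m$ nominal values, each with a class 0 or 1. Its elements are called *examples*. The number of values of an attribute may grow with the instance, as it must if $m$ is fixed.

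**Definition 2.2** A *rule* consists of a class and a vector of length $m$ whose entries are values or the don't care symbol $*$. The entries other than $*$ are its *conditions*, and the rule *tests* those values. It *matches* an example which agrees with all of its conditions. A *catch-all* rule has no conditions.

**Definition 2.3** A *vote* is a collection of rules with positive real strengths. The *signed strength* of a rule is its strength if its class is 1, and minus its strength otherwise. The *score* of an example is the sum of the signed strengths of the rules matching it. The vote is *consistent* with $T$ if the score is positive on class 1 and negative on class 0.

**Definition 2.4** A *list* is a sequence of rules (Rivest '87). It is *consistent* with $T$ if every example is matched, and the first rule matching it has the correct class.

**Definition 2.5** The least numbers of rules in a consistent vote and in a consistent list are written $vote(T)$ and $list(T)$.

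A list becomes an equivalent vote when its rules are given decreasing powers of two as strengths. One rule per example always suffices. Hence

$$vote(T)\le list(T)\le N.$$

Sending ties to a fixed class would change $vote(T)$ by at most one, since a weak catch-all rule has the same effect.

## 3 On the Complexity of Learning Rules over Few Attributes

### 3.1 The Size of the Hypothesis Space

An example is matched by only $2^m$ rule vectors, so at most $2^mN$ of them are relevant to $T$. If rules merely have to cover the examples, we have a set cover problem with each element in at most $2^m$ sets. Such a problem can be approximated within $2^m$. For three attributes, then, covering alone cannot account for any factor above 8.

It is equally easy to find a few values which determine the class. Given a set of *marked* values in each attribute, let the *outline* of an example be its vector with every unmarked value replaced by $*$. The following is the usual maximal matching argument for vertex cover.

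**Lemma 1** *In polynomial time one can mark at most $2m\cdot vote(T)$ values of each attribute so that examples of different classes have different outlines.*

*Proof.* While two examples of different classes have the same outline, mark all of their values. Fix a smallest consistent vote. One of its rules matches exactly one of the two examples, so it tests a value held by one and not by the other. That value was unmarked, because the outlines were equal. Thus every step marks a new value tested by the vote, and there are at most $m\cdot vote(T)$ steps. Each step marks at most two values per attribute. ∎

Any greater difficulty must come from resolving conflicts between rules.

### 3.2 Minimum Rule Set with Three Attributes

MINIMUM RULE SET ON $m$ ATTRIBUTES (MIN RS($m$))
INSTANCE: A training set $T$ with $m$ attributes.
THE PROBLEM: Find a consistent vote with as few rules as possible. In the *list version*, find a shortest consistent list.

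This is MIN RS with every rule in the pool. Other pools are discussed in section 3.2.3.

#### 3.2.1 Approximation Algorithm

A *feedback arc set* of a directed graph is a set of arcs meeting every directed cycle. On graphs with $n$ vertices, a smallest one can be approximated in polynomial time within $O(\log n\log\log n)$ (Seymour '95; Even '98). We write $\lambda=\log N\log\log N$.

**Lemma 2** *Let $m=2$. An $\alpha$-approximation algorithm for feedback arc set on graphs with $N$ arcs gives an $(\alpha+7)$-approximation algorithm for both versions of MIN RS(2).*

*Proof.* Call the values of the first attribute *rows* and those of the second *columns*. Form a directed graph $\Gamma$ on the rows and columns. An example $(a,b)$ gives the arc $a\to b$ if its class is 1, and $b\to a$ if its class is 0. At every vertex, the outgoing arcs have one class and the incoming arcs have the other.

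Walks are directed and have at least one arc. In the vote version, a walk is *permitted* if it starts at a column and ends at a row. In the list version, it is permitted only if it is a single arc from a column to a row. A vertex set $X$ and an arc set $Y$ form a *good pair* if $\Gamma-Y$ is acyclic and every walk in $\Gamma-Y$ with both ends outside $X$ is permitted.

We first show that a solution with $k$ rules gives a good pair with $|X|+|Y|\le k$, possibly after exchanging the two classes. Let $X$ consist of the values tested by one-condition rules. Let $Y$ consist of the examples matched by two-condition rules.

For a vote, the score of an example $(a,b)\notin Y$ has the form $\theta+w_1(a)+w_2(b)$, where $w_1$ and $w_2$ vanish outside $X$. Exchange the classes if necessary so that $\theta\le0$. Give row $a$ the height $\theta+w_1(a)$, and column $b$ the height $-w_2(b)$. Height decreases strictly along every arc of $\Gamma-Y$. Outside $X$, rows have height $\theta$ and columns have height 0. So the pair is good.

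For a list, discard everything after the first catch-all rule, appending one if there is none. Exchange the classes if necessary so that this rule has class 0. Suppose that $\Gamma-Y$ contains a cycle, or a walk of length at least two with both ends outside $X$.

- If it meets $X$, take the earliest one-condition rule testing one of its vertices. This rule decides both an incoming and an outgoing arc at that vertex.
- If it avoids $X$, the catch-all rule decides two consecutive arcs.

In either case one rule decides examples of both classes, which is impossible. Finally, a single arc of $\Gamma-Y$ with both ends outside $X$ has class 0, so it is permitted. Again the pair is good.

We next show that a good pair gives a solution with at most $|X|+|Y|+1$ rules. Each example in $Y$ receives its own rule, placed first or made sufficiently strong. It remains to handle $\Gamma-Y$.

For a vote, merge the rows outside $X$ into a vertex $a_0$ and the columns outside $X$ into a vertex $b_0$, and add the arc $b_0\to a_0$. Every walk with ends in $\{a_0,b_0\}$ and interior in $X$ runs from $b_0$ to $a_0$. The merged graph is therefore acyclic. Choose integer heights $h$ which decrease along its arcs. The score

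$$h(a)-h(b)=\big(h(a)-h(a_0)\big)-\big(h(b)-h(b_0)\big)+\big(h(a_0)-h(b_0)\big)$$

has the correct sign. It is produced by at most one rule for each vertex of $X$ and a catch-all rule.

For a list, let $X_1$ consist of the vertices of $X$ which cannot be reached from outside $X$, and let $X_2=X\setminus X_1$. Every arc entering a vertex of $X_1$ starts in $X_1$. Every arc leaving a vertex of $X_2$ ends in $X_2$, since the pair is good. List $X_1$ in topological order, giving each vertex the class of its outgoing arcs. Then list $X_2$ in reverse topological order, giving each vertex the class of its incoming arcs. Each rule is correct on the examples which reach it. The remaining arcs run from columns to rows, so a catch-all rule of class 0 completes the list.

Lastly, we find a small good pair. Build a network with a source, a sink, and nodes $(v,c,i)$. Here $v$ is the current vertex of a walk, $c$ records whether it began at a row or a column, and $i\in\{0,1,2\}$ is its length capped at 2. The arcs, all of capacity one, are these.

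- For each $v$, an arc from the source to $(v,c,0)$, where $c$ is the kind of $v$.
- For each arc $u\to v$ of $\Gamma$, the six copies $(u,c,i)\to(v,c,\min(i+1,2))$.
- For $i\ge1$, an arc from $(v,c,i)$ to the sink if the walks it describes are not permitted.

Walks from source to sink correspond to the walks of $\Gamma$ which are not permitted. A good pair of size $k$ thus gives a cut of size at most $5|X|+6|Y|\le6k$, and a feedback arc set of size at most $k$.

Compute a minimum cut. Put a vertex in $X'$ if one of its source or sink arcs is cut, and put an arc in $Y'$ if one of its copies is cut. Add an $\alpha$-approximate feedback arc set to $Y'$. Then $(X',Y')$ is good and has size at most $(6+\alpha)k$. Run this procedure with and without exchanging the classes, and return the smaller solution. ∎

**Lemma 3** *Fix $m\ge2$. In either version of MIN RS($m$), if the optimum is $k$, a solution with $O(k^{m-1}\lambda)$ rules can be found in polynomial time.*

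*Proof.* Lemma 2 covers $m=2$. For larger $m$, mark values by Lemma 1.

For each marked value $v$ of the first attribute, consider the examples which begin with $v$. They form an instance on $m-1$ attributes. Its optimum is at most $k$, as is seen by restricting an optimal solution. Solve it recursively, and add the condition $v$ to each rule obtained. There are at most $2mk$ such instances, so this uses $O(k^{m-1}\lambda)$ rules.

The other examples have at most $(2mk+1)^{m-1}$ outlines. Make each outline a rule with the class of its examples, and order these rules by decreasing number of conditions. Each of these examples is matched by its own outline, and any other outline matching it has fewer conditions. This final list is therefore correct on them.

For a list, put the recursive solutions before the final list. For a vote, convert the final list to a vote, and scale each recursive solution until it outweighs that vote on its own examples. The recursive instances are disjoint, and all strengths are integers of polynomial length. ∎

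#### 3.2.2 Proof of NP-Hardness

The transformation starts from the following NP-complete problem (Karp '72).

EXACT COVER
INSTANCE: Subsets $U_1,\ldots,U_t$ of a set $U\subseteq\{0,\ldots,t-1\}$.
THE PROBLEM: Decide whether some of the $U_i$ partition $U$.

Fix an even constant $r\ge8$. By adding empty sets, we may assume that $t$ is sufficiently large in terms of $r$. Choose a prime $q$ with $t^{r+2}\le q\le2t^{r+2}$, and put

$$\Sigma=\mathbb F_q^{\,r},\qquad A=|\Sigma|=q^r,\qquad K=t^{r^2}.$$

Since $A\le t^{r(r+3)}$, we have

$$K\le A,\qquad K^r\ge A^{r-3},\qquad tq\le A^{2/r}.\tag{1}$$

The first step is a monotone circuit for which the least number of true inputs needed for acceptance has a large gap. Gaps of this kind are studied in (Alekhnovich '01; Dinur '04; Guruswami '26). We prove the form we need. The idea of encoding a witness so that a small set of inputs leaves few candidates comes from (Umans '99), where the circuit may contain negations. The conjunction over a family of hash functions follows (Marx '13).

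Let $V$ be the space of polynomials over $\mathbb F_q$ of degree less than $t$, and let $\gamma$ generate $\mathbb F_q^*$. For $j\in\mathbb F_q$ define the linear map $\psi_j:V\to\Sigma$ by

$$\psi_j(u)=\big(u(j),u(\gamma j),\ldots,u(\gamma^{r-1}j)\big).$$

The next lemma is the standard argument for folded Reed-Solomon codes (Parvaresh '05; Guruswami '08).

**Lemma 4** *If $L\subseteq\Sigma$ and $|L|<K$, then fewer than $A$ polynomials $u\in V$ satisfy $\psi_j(u)\in L$ for all $j$.*

*Proof.* There are $K$ monomials in $r$ variables with all individual degrees below $t^r$. Some nonzero linear combination $R$ of them vanishes on $L$. For $u$ as in the statement, the polynomial $R(u(X),u(\gamma X),\ldots,u(\gamma^{r-1}X))$ vanishes on $\mathbb F_q$ and has degree below $rt^{r+1}\le q$. It is therefore zero.

Take $\beta$ in an extension field with $\beta^{q-1}=\gamma$. Then $\beta^{q^i}=\gamma^i\beta$. So $\beta$ has degree $q-1\ge t$ over $\mathbb F_q$, and $u\mapsto u(\beta)$ is injective on $V$. Also $u(\gamma^i\beta)=u(\beta)^{q^i}$. Hence $u(\beta)$ is a root of $R(Y,Y^q,\ldots,Y^{q^{r-1}})$. The individual degrees of $R$ are below $q$, so this polynomial is nonzero and has degree below $A$. ∎

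**Lemma 5** *From an instance of EXACT COVER one can build, in polynomial time, a circuit $C$ of two-input AND and OR gates with inputs indexed by $\Sigma$, such that:*

1. *$C$ has $S\le A^7$ nodes, counting the inputs.*
2. *If there is an exact cover, then $C$ accepts some set of at most $A^{2/r}$ true inputs.*
3. *If there is none, then $C$ rejects every set of fewer than $K$ true inputs.*

*Proof.* Let $u_i=\sum_{a\in U_i}X^a$ and $u_*=\sum_{a\in U}X^a$. Since $q>t$, an exact cover exists if and only if $u_*$ is a subset sum of $u_1,\ldots,u_t$.

Let $\mathbb K$ be the extension of $\mathbb F_q$ of order $qA^2$. It has polynomial size and can be constructed by exhaustive search. Write $I_\sigma$ for the inputs. For $p,y\in\mathbb K$, $j\in\mathbb F_q$ and $\sigma\in\Sigma$, let $H_0(p,y,j,\sigma)$ be true exactly when $y=0$ and $\sigma=0$. For $1\le i\le t$ define

$$E_i(p,y,j,\sigma)=I_\sigma\wedge\Big(H_{i-1}(p,y,j,\sigma)\vee H_{i-1}\big(p,\,y-u_i(p),\,j,\,\sigma-\psi_j(u_i)\big)\Big),$$

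$$H_i(p,y,j,\sigma)=E_i(p,y,j,\sigma)\wedge\bigwedge_{j'}\bigvee_{\sigma'}E_i(p,y,j',\sigma').$$

The output is

$$\Big(\bigwedge_{p\in\mathbb K}H_t\big(p,u_*(p),0,\psi_0(u_*)\big)\Big)\vee\bigwedge_\sigma I_\sigma.$$

The output is not constant, so all constants can be eliminated. There are $tq^3A^5\le A^6$ tuples $(i,p,y,j,\sigma)$. The last factor of $H_i$ is computed once for each $(i,p,y)$, so $O(A^6)$ two-input gates suffice. This gives property 1.

Given an exact cover, let $v_i$ be the sum of the chosen polynomials among $u_1,\ldots,u_i$. Make the inputs $\psi_j(v_i)$ true for all $j$ and all $1\le i\le t$. By induction on $i$, the node $H_i(p,v_i(p),j,\psi_j(v_i))$ is true for all $p$ and $j$. At most $tq$ inputs are used, so (1) gives property 2.

For property 3, suppose that $C$ accepts a set $L$ with $|L|<K$. Let $\Lambda$ consist of 0 and the polynomials counted in Lemma 4, so that $|\Lambda|\le A$. Put

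$$W=\{u_*\}\cup\Lambda\cup\bigcup_i(\Lambda+u_i).$$

Then $|W|\le2tA$, and two distinct members of $W$ agree at fewer than $t$ points. Since $2t^3A^2<|\mathbb K|$, we can fix $p$ such that evaluation at $p$ is injective on $W$.

We claim that if $H_i(p,y,j,\sigma)$ is true, then $(y,\sigma)=(u(p),\psi_j(u))$ for some $u\in\Lambda$ which is a subset sum of $u_1,\ldots,u_i$. This holds for $i=0$. Assume it for $i-1$. Every true $E_i(p,y,j',\sigma')$ then has $\sigma'\in L$ and $(y,\sigma')=(u(p),\psi_{j'}(u))$ for a subset sum $u\in W$ of $u_1,\ldots,u_i$. By the choice of $p$, the polynomial $u$ depends only on $y$. If $H_i(p,y,j,\sigma)$ is true, there is such a true node for every $j'$. Thus $\psi_{j'}(u)\in L$ for every $j'$, and $u\in\Lambda$. This proves the claim.

Since $L\ne\Sigma$, the node $H_t(p,u_*(p),0,\psi_0(u_*))$ is true. Some subset sum $u\in W$ therefore has $u(p)=u_*(p)$. It follows that $u=u_*$, and an exact cover exists. ∎

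We now compose $C$ with itself. For each word $x\in\Sigma^\ell$ with $0\le\ell<r$, take a copy $C_x$ with output node $o_x$. For each $x\in\Sigma^r$, take a single node $o_x$, called a *leaf*. The nodes belonging to $x$ have *level* $|x|$. Write $o$ for the output of the copy at level 0. Every node other than a leaf has one or two *requirements*.

- A gate $g=g_1\vee g_2$ has the requirement $(g;g_1,g_2)$.
- A gate $g=g_1\wedge g_2$ has $(g;g_1,g_1)$ and $(g;g_2,g_2)$.
- The input $g$ of $C_x$ indexed by $\sigma$ has $(g;o_{x\sigma},o_{x\sigma})$.

Fix an order of all nodes in which $g_1$ and $g_2$ precede $g$ for every requirement $(g;g_1,g_2)$. A set of nodes is *closed* if it contains $o$, and contains $g_1$ or $g_2$ for every requirement $(g;g_1,g_2)$ of each of its members.

Suppose that there is an exact cover, and let $L$ be the accepted set from Lemma 5. Take the nodes which are true on input $L$ in each copy $C_x$ with $x\in L^\ell$, and the leaves with $x\in L^r$. This gives

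$$\text{a closed set with at most } SA^{2\ell/r}\text{ nodes at each level }\ell.\tag{2}$$

The training set will force one-condition rules to follow a closed set down to the leaves. A learner could escape by repairing a requirement with rules that test two attributes. To make this expensive, a node is represented by many values. If it has $b$ values, then using the node costs about $b$ rules, while repairing a requirement costs about $b^2$. The number $b$ shrinks with the level so that every level has about the same number of examples.

**Lemma 6** *There is a mapping $\mu$ from instances of EXACT COVER to training sets $T$ with three attributes such that:*

1. *$\mu$ is computable in polynomial time, and $A^r\le N\le A^{r+8}$.*
2. *If there is an exact cover, then $T$ has a consistent list of at most $A^{r/2+8}$ rules, each with at most one condition.*
3. *If there is none, then $vote(T)\ge A^{r-8}$.*

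*Proof.* Write $\Sigma=G\times G$, where $G=\mathbb F_q^{\,r/2}$ and $|G|=\sqrt A$. For $x\in\Sigma^\ell$, let $\bar x\in G^\ell$ consist of the first halves of its letters.

Put $J=rS+2$. In addition to the nodes, introduce symbols $s_0,\ldots,s_J$, called *rungs* and assigned level 0. Also introduce symbols $\bot$ and $z$, and a symbol $z_x$ for each copy $C_x$. Let $s_{-1}$ mean $\bot$. Figure 3.1 lists triples of symbols, called *patterns*. Each belongs to a copy or to a group called the *ladder*.

| Owner | Class 0 patterns | Class 1 patterns |
|---|---|---|
| Copy $C_x$ | $(g,g,z_x)$ and $(g,z_x,g)$ for each node $g$ of $C_x$ | $(g,g_1,g_2)$ for each requirement $(g;g_1,g_2)$ with $g$ in $C_x$ |
| Ladder, for $0\le i\le J$ | $(s_i,s_{i-1},s_{i-1})$ | $(s_i,s_i,\bot)$ and $(s_i,\bot,s_i)$ |
| Ladder | | $(s_0,s_0,z)$, $(s_0,z,s_0)$ and $(s_J,o,o)$ |

Figure 3.1. The patterns.

A *seed* is a pair $\omega=(\xi,\xi')\in G^r\times G^r$, so there are $A^r$ seeds. Put $\omega_a=\xi+a\xi'$ for $a=1,\ldots,5$. For a uniform seed, any two of these five vectors are independent and uniform. Write $\omega_a|_\ell$ for the first $r-\ell$ coordinates of $\omega_a$. A seed turns a symbol standing in attribute $a\in\{1,2,3\}$ into a value as follows.

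- A node or rung $g$ of level $\ell$ becomes $(g,\omega_a|_\ell)$.
- The symbol $z_x$, with $|x|=\ell$, becomes $Z_u$ for the *index* $u=(\omega_5|_\ell,\bar x)\in G^r$.
- The symbol $z$ becomes $Z_u$ for $u=\omega_4$.
- The symbol $\bot$ becomes $(\bot,\omega)$.

The values $Z_u$ are shared by all copies and the ladder. Let $T$ be the set of all examples obtained from all patterns under all seeds. The nodes, rungs and occurrences of $Z$ and $\bot$ in an example determine its pattern, so no vector receives two classes.

**Property 1.** There are $A^\ell$ copies at level $\ell$, each with at most $4S$ patterns. Each of these patterns gives at most $A^{r-\ell}$ examples, since only the first $r-\ell$ coordinates of $\xi$ and $\xi'$ matter. The ladder has $3J+6$ patterns. Thus

$$N\le(4rS+3J+6)A^r\le A^{r+8}.$$

The pattern $(s_0,\bot,\bot)$ alone gives $A^r$ examples. Since $r$ is constant, $T$ is produced in polynomial time.

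**Property 2.** For a node or rung $g$, let $R_0(g)$ be the block of one-condition rules of class 0 which test the values of $g$ in attribute 1. Let $R_1(g)$ be the block of one-condition rules of class 1 which test its values in attribute 2 or 3. Given a closed set, form the following list.

a) For each node $g$ of the closed set, in the fixed order, $R_0(g)$ and then $R_1(g)$.

b) For $i=J,J-1,\ldots,0$, the block $R_1(s_i)$ and then $R_0(s_i)$.

c) All rules $(*,Z_u,*)$ and $(*,*,Z_u)$, with class 0.

d) A catch-all rule of class 1.

An example of pattern $(g,g,z_x)$ or $(g,z_x,g)$ is decided by $R_0(g)$ if $g$ is in the closed set, and by part c otherwise. The only class 0 rules which can match an example of pattern $(g,g_1,g_2)$ are in $R_0(g)$. When that block is present, $R_1(g_1)$ or $R_1(g_2)$ precedes it.

In the ladder, $(s_i,s_{i-1},s_{i-1})$ is decided by $R_0(s_i)$, and $(s_J,o,o)$ is decided by $R_1(o)$. Every other pattern beginning with $s_i$ is decided by $R_1(s_i)$. So the list is consistent.

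A node or rung of level $\ell$ costs at most $3A^{(r-\ell)/2}$ rules. Using the closed set (2), and $2/r\le1/2$, the length is at most

$$\big(3(r+1)S+3(J+1)+2\big)A^{r/2}+1\le A^{r/2+8}.$$

**Property 3.** Assume that there is no exact cover, and take a consistent vote with $n$ rules. Let $\theta$ be the total signed strength of its catch-all rules. Let $w_a(v)$ be the total signed strength of its one-condition rules testing the value $v$ in attribute $a$. Call a rule *long* if it has at least two conditions.

For $u\in G^r$ put

$$\zeta(u)=\max\{0,\,-w_2(Z_u),\,-w_3(Z_u)\}.$$

Let $\delta_0=(K/A)^r/(2r)$, and let $B$ consist of the $\lfloor\delta_0|G|^r\rfloor$ indices with the largest $\zeta(u)$, with ties broken arbitrarily. By (1), $\delta_0|G|^r\ge A^{r/2-3}/(2r)\ge1$. The density $\delta=|B|/|G|^r$ therefore lies between $\delta_0/2$ and $\delta_0$. Put $\zeta=\min_{u\in B}\zeta(u)$. Then $\zeta\ge0$, and $\zeta(u)\le\zeta$ outside $B$.

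For a given seed, we say what it means to be *spoiled*. Only the examples produced by that seed are considered.

- The ladder is spoiled if one of its examples is matched by a long rule, or by a rule testing a value of $\bot$.
- A word $x$ with $|x|<r$ is spoiled if a long rule matches an example of $C_x$, or if the index of $z_x$ is in $B$.
- A word $x$ with $|x|=r$ is spoiled if a one-condition rule tests the value of the leaf $o_x$.

Define

$$\Phi(\omega)=\mathbf 1[\text{the ladder is spoiled}]+\sum_{x\text{ spoiled}}K^{-|x|}.$$

*We first show that $\Phi(\omega)\ge1$ whenever $\omega_4\in B$.* Suppose that such a seed has $\Phi(\omega)<1$, and identify each symbol with its values under this seed. Put

$$\nu(g)=-\theta-w_1(g),\qquad M(g)=\max\{w_2(g),w_3(g)\}.$$

An example $(g,g',g'')$ which no long rule matches has score $w_2(g')+w_3(g'')-\nu(g)$.

The ladder is not spoiled, so $w_2(\bot)=w_3(\bot)=0$. Its examples give

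$$\nu(s_0)>0,\qquad \min\{w_2(s_i),w_3(s_i)\}>\nu(s_i),\qquad \nu(s_{i+1})>w_2(s_i)+w_3(s_i).$$

In particular, $\nu$ more than doubles from each rung to the next. The two examples containing $z$ give $w_2(s_0)>-w_3(z)$ and $w_3(s_0)>-w_2(z)$. Both left sides are positive, so $\nu(s_1)>\zeta(\omega_4)\ge\zeta$. The example $(s_J,o,o)$ now gives $2M(o)>\nu(s_J)>2^{J-1}\zeta$. That is,

$$M(o)>2^{rS}\zeta.\tag{3}$$

Call a word $x$ *live* if it is spoiled, or if $|x|<r$ and at least $K$ of the words $x\sigma$ are live. Otherwise call it *dead*. By induction from the leaves, the spoiled words which extend a live word $x$, including $x$ itself, contribute at least $K^{-|x|}$ to $\Phi$. So the empty word is dead.

We claim that every dead word $x$ satisfies

$$M(o_x)+\zeta\le2^{(r-|x|)S}\zeta.\tag{4}$$

If $|x|=r$, this holds because $M(o_x)=0$. Let $|x|<r$. Since $x$ is not spoiled, the class 0 examples of $C_x$ give $M(g)<\nu(g)+\zeta$. Its class 1 examples give $\nu(g)<M(g_1)+M(g_2)$. Thus every requirement with $g$ in $C_x$ satisfies

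$$M(g)+\zeta<\big(M(g_1)+\zeta\big)+\big(M(g_2)+\zeta\big).\tag{5}$$

Evaluate $C_x$ with input $\sigma$ true exactly when $x\sigma$ is live. Fewer than $K$ inputs are true, so the output is false by Lemma 5. Every false gate has a requirement in which $g_1$ and $g_2$ are both false. The requirement of a false input refers to a dead word, for which (4) holds by induction. Number the nodes of $C_x$ from 1 to $S$ in the fixed order. By (5), a false node $g$ with number $i$ has

$$M(g)+\zeta\le2^i\,2^{(r-|x|-1)S}\zeta.$$

This proves (4). For the empty word, (4) contradicts (3). Hence $\Phi(\omega)\ge1$.

*We now bound the mean of $\Phi$ over uniform seeds conditioned on $\omega_4\in B$.* Under this conditioning $\omega_5$ is still uniform. If $x$ is also uniform in $\Sigma^\ell$, then the index of $z_x$ is uniform in $G^r$. The words spoiled by their index therefore contribute, in the mean,

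$$\sum_{\ell<r}\delta A^\ell K^{-\ell}\le r\delta_0(A/K)^r=\tfrac12.$$

All other spoiling is caused by individual rules. Fix a rule, and consider first an unconditioned seed.

It spoils the ladder with probability at most $A^{-r}\le K^{-r}$. If it tests a value of $\bot$, a match determines the seed. Otherwise it must be long. No pattern contains two $Z$ values, so a match then prescribes two different vectors among $\omega_1,\ldots,\omega_4$.

If it has one condition, it spoils at most one word. That word has length $r$ and contributes $K^{-r}$.

If it is long, fix two of its conditions. For it to match an example of a copy, at least one of them must name a node. A node occurs only in the patterns of its own copy and of the parent copy. So there are at most two copies which the rule can ever affect. For such a copy, at level $\ell$, a match prescribes at least the first $r-\ell-1$ coordinates of two different vectors among $\omega_1,\omega_2,\omega_3,\omega_5$. The two vectors and the prescribed coordinates are determined by the rule. The mean contribution for this copy is at most

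$$K^{-\ell}\,|G|^{-2(r-\ell-1)}=K^{-\ell}A^{-(r-\ell-1)}\le AK^{-r}.$$

Each rule thus contributes at most $3AK^{-r}$ to the unconditioned mean. Conditioning on an event of probability $\delta$ multiplies this bound by at most $1/\delta$. It follows that

$$1\le\frac12+\frac{3nA}{\delta K^r}.$$

By (1) and $\delta\ge\delta_0/2$,

$$n\ge\frac{\delta K^r}{6A}\ge\frac{K^{2r}}{24rA^{r+1}}\ge\frac{A^{r-7}}{24r}\ge A^{r-8}.\qquad∎$$

**Theorem 1** *Consider training sets with three attributes and $N$ examples.*

1. *For every $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish those which have a consistent list of at most $N^{1/2+\varepsilon}$ rules, each with at most one condition, from those with $vote(T)\ge N^{1-\varepsilon}$.*
2. *For every $\varepsilon>0$, both versions of MIN RS(3) are NP-hard to approximate within $N^{1/2-\varepsilon}$.*
3. *Both versions can be approximated in polynomial time within $O(\sqrt{N\log N\log\log N})$.*

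*Proof.* In Lemma 6 we have $A^{r/2+8}\le N^{1/2+8/r}$ and $A^{r-8}\ge N^{1-16/r}$. Taking $r\ge16/\varepsilon$ proves part 1. Since $vote(T)\le list(T)$, this gap applies to both versions, which proves part 2.

For part 3, let $k$ be the optimum. Return the solution of Lemma 3 or the solution with one rule per example, whichever is smaller. Its size is at most $\min\{O(k^2\lambda),N\}=O(k\sqrt{N\lambda})$. ∎

#### 3.2.3 Discussion on the Hardness of MIN RS

The lower bound applies to MIN RS as originally posed, with a given pool $F$. Any pool containing the rules with at most one condition will do, because property 3 of Lemma 6 allows all rules.

The strengths may also be fixed in advance. The set of all nodes is closed, so the list built from it is consistent. Let $F$ be that list, with decreasing powers of two as strengths. The short list of property 2 is a sublist of $F$. Thus it is equally hard to prune a rule set which is already consistent.

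We next consider two attributes. Lemma 2 gives the ratio $O(\log N\log\log N)$, and that lemma has a converse.

**Theorem 2** *Both versions of MIN RS(2) are NP-hard. An $\alpha$-approximation for either gives a $(1+o(1))\alpha$-approximation for feedback arc set, with a polynomial increase in instance size.*

*Proof.* Take a directed graph without loops whose smallest feedback arc set has size $\tau\ge1$. Subdivide every arc, which leaves $\tau$ unchanged. Regard the old vertices as rows and the new ones as columns, and let $n\ge4$ be the total number of vertices. Replace every vertex by $b=n^2$ copies, and every arc by all $b^2$ arcs between the copies of its ends. Read the result as a training set, as in Lemma 2.

All of the vertices, together with all copies of a smallest feedback arc set, form a good pair. Hence

$$list(T)\le\tau b^2+nb+1\le(\tau+2/n)b^2.$$

Conversely, a consistent vote with $k$ rules gives a set $Y$ of at most $k$ arcs meeting every cycle. Choosing copy $i$ of every row and copy $j$ of every column gives $b^2$ arc-disjoint copies of the subdivided graph. One of them contains at most $k/b^2$ arcs of $Y$, and those arcs form a feedback arc set. This proves the statement about approximation. It also shows that $\tau$ is the integer part of either optimum divided by $b^2$. Computing $\tau$ is NP-hard (Karp '72). ∎

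For $m>3$, the lower bound of Theorem 1 persists when constant attributes are added. Lemma 3 returns $O(k^{m-1}\lambda)$ rules when $k$ suffice. For lists, an exponent growing linearly with $m$ is unavoidable.

**Theorem 3** *Fix $m\ge3$ and $\varepsilon\in(0,1)$, and let $d=\lfloor m/3\rfloor$. Given $T$ and $k$, it is NP-hard to distinguish $list(T)\le k$ from $list(T)\ge k^{d+1-\varepsilon}$.*

*Proof.* Use the nodes and requirements of section 3.2.2, with $r$ a large even multiple of $d+1$. Add a last node $\top$ with the requirement $(\top;o,o)$. Each node $g$ has two symbols, $g^-$ and $g^+$. Certain $m$-tuples of symbols are patterns.

- A tuple is a class 1 pattern if, for each $g^-$ in it, it contains both $g_1^+$ and $g_2^+$ for some requirement $(g;g_1,g_2)$.
- A tuple is a class 0 pattern if it contains $\top^-$, and contains $g^-$ whenever it contains $g^+$.

No tuple is of both kinds, since the requirements are acyclic. Put $b=A^{r/(d+1)}$. Each pattern gives $b^m$ examples, obtained by attaching an index from $\{1,\ldots,b\}$ to each entry. This takes polynomial time.

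Suppose that there is an exact cover. Go through the closed set (2) in order, followed by $\top$. For each node $g$, list all one-condition rules testing $g^-$, with class 0, and then all those testing $g^+$, with class 1. End with a catch-all rule of class 1.

On a class 1 example, a matching rule for $g^-$ is preceded by a matching rule for $g_1^+$ or $g_2^+$. On a class 0 example, a rule for $\top^-$ matches, and a matching rule for $g^+$ is preceded by one for $g^-$. The list is therefore consistent. By (2), its length is at most

$$2mb\big((r+1)SA^2+1\big)+1\le bA^{10}.$$

Put $k=bA^{10}$.

Suppose that there is no exact cover, and that a consistent list has fewer than $A^{r-4}$ rules. It mentions fewer than $mA^{r-4}\le K^r$ leaves. Make those leaves true and the others false, and evaluate the composed circuit, giving $\top$ the value of $o$. By Lemma 5, making $o$ true takes at least $K^r$ true leaves. So $o$ and $\top$ are false.

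Choose a random index for each attribute. A rule with more than $d$ conditions agrees with these indices with probability at most $b^{-(d+1)}=A^{-r}$. Fix indices with which no such rule of the list agrees. Let the *core* consist of the examples which have these indices and use only symbols of false nodes.

Any placement of at most $d$ symbols of false non-leaf nodes extends to core examples of both classes. For class 1, add false $g_1^+$ and $g_2^+$ for each $g^-$, and fill the unused positions with $o^+$. This is possible because $3d\le m$. For class 0, add $g^-$ for each $g^+$, and fill the unused positions with $\top^-$. At least one position is unused because $2d<m$. In particular, the core is not empty.

Consider the first rule which matches any core example. It has at most $d$ conditions, all on false nodes. None of these is a leaf, since the leaves mentioned by the list are true. The rule therefore decides core examples of both classes, which is a contradiction.

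Thus $list(T)\ge A^{r-4}$, which is at least $k^{d+1-\varepsilon}$ when $r$ is large. ∎

## 4 Conclusion

With three nominal attributes and all rules available, the best polynomial time approximation ratio for the minimum rule set problem is $N^{1/2\pm o(1)}$, unless P = NP. This holds for weighted votes and for ordered lists. The lower bound also holds when the pool and the strengths are given. With two attributes, the problem has the approximability of feedback arc set.

The hardness comes from conflict resolution. On three attributes, covering the examples and finding values which determine the class both have constant factor approximations.

The exact exponent for four or more attributes remains open. For lists, the best size attainable in polynomial time lies between about $k^{\lfloor m/3\rfloor+1}$ and $k^{m-1}$ when $k$ rules suffice. For votes, the bounds proved here are about $k^2$ and $k^{m-1}$.
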